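# The price of fixed routes for on-time delivery in the vehicle routing problem with stochastic demands and time windows

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Models for on-time delivery under uncertain demand usually fix the routes in advance and let drivers decide only when to restock. This paper determines the worst-case cost of that restriction relative to reoptimizing the fleet during the day. Travel times are metric, demands are independent and splittable, and a vehicle unloads what it can at each visit. Every demand is at most $1/k$ of the vehicle capacity, and distances from the depot differ by a factor less than $2^L$. With the same fleet and time windows, the worst-case fraction of expected on-time deliveries retained by the best fixed routes is $\lambda e^{\pm O(1/\sqrt k)}$, where $\lambda\in(0,1]$ solves $(\lambda e^{1-\lambda})^k=1/(kL)$. The fraction is therefore $\Theta(L^{-1/k})$, and the loss is asymptotically $\sqrt{2\ln(kL)/k}$ when $k\to\infty$ and $\ln L=o(k)$. If each of $n$ customers requires on-time probability $1-\varepsilon\ge1/2$, fixed routes need $O((L/\varepsilon)^{1/k}+\log n)$ times as many vehicles as reoptimization. The first term is tight, and for fixed $\varepsilon$ the second is tight up to a factor $O(\log\log n)$. Polynomial-time approximation algorithms are obtained for both objectives.

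## 1. Introduction

In the vehicle routing problem with stochastic demands and time windows (VRPSD-TW), a customer's demand becomes known only when a vehicle visits. A vehicle that runs out of goods must reload at the depot, and the detour may make later deliveries late.

Zhang, Lam and Chen (2016) formulated three models for this problem. **RM** minimizes expected cost. **PM** maximizes the sum of the on-time delivery probabilities for a given fleet. **RMPC** has as its primary objective the smallest fleet that gives each customer a required on-time probability. In all three, the visiting sequences are fixed in advance. Those authors showed on a four-customer example that a preventive restocking (PR) policy can improve on the detour-to-depot (DTD) policy, and they left algorithms for larger instances open.

Their models are meant to tell a carrier how punctual its fleet can be and how many vehicles it needs. They answer these questions only among fixed routes. It is therefore important to know how much of the attainable performance PR recovers. For expected distance without time windows, fixed routes lose at most a factor of two. That result does not apply to punctuality, because a single stock-out can spoil all remaining deliveries.

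Suppose that travel times are metric, that demands are independent, splittable and at most $1/k$ of the capacity, and that depot distances differ by a factor less than $2^L$. The benchmark is a dispatcher who reroutes all vehicles as demands are revealed, subject to the unloading rule of Section 3. This paper makes three contributions.

Firstly, the worst-case ratio between the optimum of **PM** and the dispatcher's optimum is determined within a factor $e^{O(1/\sqrt k)}$, uniformly in $L$ (Theorem 1). For general demands ($k=1$) it is $\Theta(1/L)$, so no constant guarantee exists. As $k\to\infty$, it tends to one exactly when $\ln L=o(k)$. Small orders thus make fixed routes with PR asymptotically optimal, however tight the windows are. DTD alone has no such property.

Secondly, the extra fleet required by **RMPC** at service level $1-\varepsilon\ge 1/2$ is bounded by a factor $O((L/\varepsilon)^{1/k}+\log n)$, with nearly matching examples (Theorem 2).

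Thirdly, polynomial-time algorithms are given for **PM** and for the fleet objective of **RMPC**, with guarantees relative to the dispatcher (Theorem 3).

Section 2 reviews related work and Section 3 defines the model. Section 4 states the results. Section 5 presents the examples that limit fixed routes, and Section 6 concludes. Appendix A contains the proofs.

## 2. Literature review

Recourse models for the VRPSD-TW were proposed by Chang (2005) and Lei et al. (2011). The PR policy of Zhang et al. (2016) builds on Yang et al. (2000). Reoptimization has been studied computationally, for example by Secomandi and Margot (2009) and, with duration limits, by Goodson et al. (2013).

The known worst-case comparisons concern expected distance without time windows. Bertsimas (1992) and Gupta et al. (2012) proved constant guarantees for a priori routes, and Bertazzi and Secomandi (2020) bounded the benefit of restocking. The closest result is that of Zhao and Xiao (2026a). For one vehicle and splittable demands, they showed that fixed orders are within a factor 2 of the adaptive optimum, and that this is tight even with restocking. To the author's knowledge, no corresponding guarantee was known for **PM** or **RMPC**.

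Adaptivity gaps have also been studied for stochastic knapsack (Dean et al. 2008) and stochastic orienteering (Gupta et al. 2015; Bansal and Nagarajan 2015; Alemán Espinosa and Swamy 2024). These problems have a single route without reloading, so delays do not pass from one trip to the next.

Several tools are borrowed. Martingale control of mean loads goes back to Dean et al. (2008). Extracting one path of an adaptive policy, thinning it, and choosing it at random appear in Gupta et al. (2015, 2017). Rare large demands are the standard difficult case in stochastic bin packing (Kleinberg et al. 2000). Delays are tracked by the recursion of Lindley (1952). Theorem 2 uses the rounding of Lenstra et al. (1990) and a nested-interval construction of the kind in Chuzhoy et al. (2004). Theorem 3 adapts the stack method of Berman and DasGupta (2000) and Bar-Noy et al. (2001). The main new ingredients are the deletion rule of Lemma 1, the distance-band buffers of Lemma 2, and the matching instances of Section 5.

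## 3. Model formulation

There are $n$ customers and a depot 0. Travel times are symmetric and satisfy the triangle inequality, and customers may share a location. Customer $i$ is at distance $r_i>0$ from the depot and has time window $[a_i,b_i]$. Vehicles have capacity $Q$ and start full at the depot at time 0. Service and reloading take no time.

The demands $D_i$ are independent, positive and splittable, with finite supports and means $\mu_i$. Customer $i$ cannot be visited before $a_i$, and the first visit reveals $D_i$. The customer is *on time* if its demand is fully served by $b_i$. The probability of this event is denoted by $P_i$. Every customer must eventually be served.

For positive integers $k$ and $L$, a *$(k,L)$-instance* satisfies

$$D_i\le Q/k\ \text{ for all } i,\qquad \max_i r_i<2^L\min_i r_i. \tag{1}$$

Every instance of Zhang et al. (2016) with independent demands satisfies (1) with $k=1$ and some $L$. Except in the examples, units are chosen so that $Q=k$ and $D_i\le1$.

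Two classes of solutions are compared.

* A **reoptimization policy** controls all vehicles, using the demands revealed so far and possibly independent randomization. It may reorder, reassign and postpone customers, including partly served ones. It obeys one *unloading rule*: at each visit a vehicle unloads as much of the outstanding demand as it can, and an empty vehicle reloads before its next visit.
* A **fixed plan** partitions the customers into ordered lists, one for each vehicle. A vehicle obeys the same rule and completes each customer before visiting the next. It may also reload between customers. These are the solutions of **PM** and **RMPC** under PR.

Let $\mathrm{OPT}_F(m)$ and $\mathrm{OPT}_R(m)$ be the best values of $\sum_iP_i$ in the fixed and reoptimized classes, using at most $m$ vehicles. Define

$$G(k,L)=\inf\frac{\mathrm{OPT}_F(m)}{\mathrm{OPT}_R(m)}, \tag{2}$$

where the infimum is over all $(k,L)$-instances and all $m$ with $\mathrm{OPT}_R(m)>0$. A fixed plan is a special reoptimization policy, so $G\le1$.

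For $0<\varepsilon\le1/2$, let $m_F(\varepsilon)$ and $m_R(\varepsilon)$ be the smallest fleets in the two classes that achieve $P_i\ge1-\varepsilon$ for all $i$. These quantities are considered only for instances in which every window can be met by a direct trip.

Finally, put $I(z)=z-1-\ln z$, and let $\lambda=\lambda(k,L)\in(0,1]$ solve

$$kI(\lambda)=\ln(kL),\quad\text{equivalently}\quad(\lambda e^{1-\lambda})^k=\frac1{kL}. \tag{3}$$

All constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## 4. Performance of the preventive restocking policy

### 4.1 Preventive restocking policy for PM

A *template of load $B$* assigns each vehicle a sequence of nonempty depot-to-depot trips. Trip $j$ occupies a time interval $[s_j,e_j]$, with $e_j\le s_{j+1}$, and visits its customers within their windows. The mean demands on each trip sum to at most $B$. No customer occurs twice, and some may be omitted.

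Deleting customers from a template produces a fixed plan as follows. Each vehicle visits its remaining customers in template order, as early as possible. It reloads after each trip and uses DTD within a trip. All omitted customers are appended to the end of some list. This is a PR policy whose thresholds are $Q$ at the ends of trips and zero elsewhere. Let $N$ denote the number of depot returns made during a trip before its last customer is completed.

The first lemma removes the adaptivity of a policy at a small cost to each customer.

**Lemma 1** *Let $y=\sqrt{k+1}$. For any reoptimization policy with $m$ vehicles and on-time probabilities $P_i$, there is a random template with $m$ vehicles and load $k+1+y$ that contains each customer $i$ with probability at least $P_i\,y/(1+y)$.*

A stock-out on a long trip can delay many short trips. To control this, let $r=\min_i r_i$. A template trip is in *band* $\ell\in\{0,\dots,L-1\}$ if the depot distance of its farthest customer lies in $[2^\ell r,2^{\ell+1}r)$. Bands are assigned before any deletion. Idle time is then created separately in each band.

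**Lemma 2** *Fix a template, an integer $g\ge2$ and a residue $c$. For each vehicle and band, number the trips consecutively and cancel those whose number is $c$ modulo $g$. Delete customers from the other trips, independently across trips and independently of the demands. Suppose that every trip then satisfies $\Pr(N\ge h)\le\varphi^h$ for all $h\ge1$.*

*For each trip $j$, with probability at least $1-14gL\varphi$ the vehicle is back from its earlier trips by time $s_j$. If it is, and $N=0$ on trip $j$, then all remaining customers of that trip are on time.*

**Lemma 3** *Any template of load $B\ge k$ yields a random fixed plan, with the same fleet, in which each customer of the template is on time with probability at least $(k/B)\,\lambda e^{-11/\sqrt k}$.*

**Theorem 1** *There is an absolute constant $C$ such that, for all positive integers $k$ and $L$,*

$$\lambda e^{-13/\sqrt k}\ \le\ G(k,L)\ \le\ \lambda e^{C/\sqrt k}. \tag{4}$$

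*The lower bound holds customer by customer: for every reoptimization policy on a $(k,L)$-instance, some random fixed plan with the same fleet serves each $i$ on time with probability at least $\lambda e^{-13/\sqrt k}P_i$. The upper bound holds already for one vehicle on a line with identically distributed demands, even if the restocking decisions are made with knowledge of all demands.*

Eq. (3) gives $\lambda=e^{\lambda-1}(kL)^{-1/k}$, and $I(z)\sim(1-z)^2/2$ as $z\to1$. Theorem 1 therefore has the following consequences.

| Regime | Worst-case ratio |
|---|---|
| All $k$ and $L$ | $G=\Theta(L^{-1/k})$ |
| $k\to\infty$, $\ln L=o(k)$ | $1-G=(1+o(1))\sqrt{2\ln(kL)/k}$ |
| $k\to\infty$, $(\ln L)/k\to c>0$ | $G$ tends to the root in $(0,1)$ of $z-1-\ln z=c$ |

The quantity $\lambda$ is essentially the fraction of capacity that a fixed plan can safely commit. Two-point demands show that no better restocking rule can raise it in the worst case.

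The dependence on $L$ comes from the obligation to continue along the list. Suppose a driver who runs out may postpone the rest of the current trip until the end of the day. Then no delay ever passes between trips, and the same proof gives the guarantee $\lambda(k,1)e^{-13/\sqrt k}$ for every $L$.

### 4.2 Preventive restocking policy for RMPC

In **RMPC**, one deterministic plan must protect every customer. Deleted customers must therefore be placed on additional vehicles.

**Theorem 2** *Let $k,L$ be positive integers and $0<\varepsilon\le1/2$.*

*(a) If a $(k,L)$-instance has a reoptimization policy with $m$ vehicles and $P_i\ge1/2$ for all $i$, then*

$$m_F(\varepsilon)=O\big(m\,[(L/\varepsilon)^{1/k}+\ln n]\big). \tag{5}$$

*In particular, (5) holds with $m=m_R(\varepsilon)$.*

*(b) Some $(k,L)$-instance has $m_F(\varepsilon)=\Omega\big((L/\varepsilon)^{1/k}\,m_R(\varepsilon)\big)$.*

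*(c) For every positive integer $h$, some $(k,1)$-instance with $n\le(4h/\varepsilon)^h$ has $m_R(\varepsilon)=1$ and $m_F(\varepsilon)\ge h$.*

Part (a) also covers unequal service levels between $1/2$ and $1-\varepsilon$. For fixed $\varepsilon$, part (c) gives a ratio of $\Omega(\log n/\log\log n)$. Its cause differs from that in (b): a randomizing dispatcher can vary which customers are late, whereas one fixed plan cannot.

### 4.3 Solution algorithms for PM and RMPC

In *orienteering with time windows*, one seeks a walk between given endpoints, within a given time, that collects the largest prize from customers visited in their windows. Zhao and Xiao (2026b, Theorem 2) give a deterministic polynomial-time algorithm for nonnegative prizes with ratio $\sigma=O(\sqrt{\log n/\log\log n})$.

**Theorem 3** *Consider $(k,L)$-instances with integer travel times and windows and explicitly listed rational demand distributions.*

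*(a) A randomized polynomial-time algorithm returns a fixed plan with at most $m$ vehicles and expected value $\Omega\big(\mathrm{OPT}_R(m)/(\sigma L^{1/k})\big)$.*

*(b) Given rational $\varepsilon\in(0,1/2]$, a deterministic polynomial-time algorithm returns a fixed plan with $P_i\ge1-\varepsilon$ for all $i$ that uses $O\big(\sigma(L/\varepsilon)^{1/k}\ln(2n)\,m_R(\varepsilon)\big)$ vehicles.*

Both algorithms build a template from the mean demands alone. Neither solves a restocking recursion.

## 5. Illustrative examples

### 5.1 Wave instances

Fix a positive integer $M$, and put

$$H=\lceil L/\log_2(2M+1)\rceil. \tag{6}$$

There are $HM$ *waves*, divided into $H$ *epochs* of $M$ consecutive waves. A wave $w$ in epoch $h$ consists of $R\ge 2$ customers at the point $(-1)^w\rho_w$ of the real line, where $\rho_w=(2M+1)^{H-h}$. The depot is at the origin. The window of wave $w$ is

$$[\tau_w,\ \tau_w+\rho_w],\qquad \tau_w=\rho_w+2\sum_{u<w}\rho_u. \tag{7}$$

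Each demand equals $R$ with probability $p$, in which case it is called *large*, and equals 1 otherwise. The capacity is $Q=kR+1$. This is a $(k,L)$-instance.

A vehicle can reach every wave $w$ at time $\tau_w$ with a full load, provided that it makes no additional return. Moreover,

$$\tau_w+2\rho_w\ \text{ exceeds all deadlines whenever } w \text{ is last in its epoch}, \tag{8}$$

because all later epochs together last less than $2M\rho_w\sum_{j\ge1}(2M+1)^{-j}=\rho_w$.

Consider any list. A customer who follows a customer of a later wave is always late. Disregard such customers, and let $n_w$ be the number remaining from wave $w$. Wave $w$ *overflows* if their total demand exceeds $Q$. Write

$$\psi(v)=\Pr(\mathrm{Poisson}(kv)\ge k).$$

**Lemma 4** *The following hold for any restocking decisions, even those made with knowledge of all demands.*

*(i) The number of on-time customers from wave $w$ is at most a variable $Y_w$ that depends only on that wave's demands, and $\mathrm EY_w\le\min\{n_w,\,k/p+1\}$.*

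*(ii) Wave $w$ overflows with probability at least $\psi(pn_w/k)-2p$. If it does, the last of its $n_w$ customers is late.*

*(iii) If wave $w$ overflows and $n_u\ge1$ for all later waves $u$ in its epoch, then all customers on the list from later waves are late.*

A fixed plan must thus either omit a whole wave from an epoch or risk the rest of the day at each wave of that epoch.

### 5.2 Preventive restocking and detour-to-depot

Take $M=1$ and move all waves to the same side of the depot. Let every demand equal 2, let $Q>2k$ be odd, and give each wave $(Q-1)/2$ customers. One vehicle that restocks after each wave serves everyone on time.

Under DTD, the customer in position $(Q+1)/2$ of any list causes a route failure. By (8), that customer and all subsequent ones are late. DTD therefore achieves at most a fraction $1/H=O(1/L)$ of the PR optimum, however large $k$ is.

### 5.3 RM

There is no analogue of Theorem 1 for **RM** that is independent of the penalty coefficients. Take two vehicles and $R=2k+4$ customers at one point at distance 1, all with window $[1,1]$. Demands and capacity are as in Section 5.1, and the tardiness coefficient is $p^{-2k}$.

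Some list has at least $k+2$ customers. It overflows with probability at least $p^k$, so every fixed plan costs at least $2p^{-k}$. A dispatcher who pools the two loads is late only if at least $2k$ demands are large. Its expected cost stays bounded as $p\to0$ with $k$ fixed.

## 6. Conclusions

For metric instances with independent, bounded and splittable demands, the worst-case price of fixed routes in **PM** is governed by Eq. (3). Planned reloads, spare capacity and periodic idle trips attain it within a factor $e^{O(1/\sqrt k)}$. More elaborate restocking rules cannot improve the worst case beyond that factor. The same construction bounds the fleet needed in **RMPC** and gives approximation algorithms for both objectives.

The constants have not been optimized, and (4) is numerically weak for small $k$. A factor $\log\log n$ remains between Theorem 2(a) and 2(c) for fixed $\varepsilon$. Correlated demands, and dispatchers who may inspect a demand and then withhold goods, are not covered.

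## Appendix A. Proofs

### A.1 Proof of Lemma 1

Simulate the policy on an independent copy of the demands, and divide each vehicle's path into trips at its reloads. Keep only the first visit to each customer.

Let $c_1,\dots,c_h$ be the customers first visited on one trip. By the unloading rule, all but the last are fully served on that trip. Hence $\sum_jD_{c_j}\le k+1$. Put $Z_0=0$ and $Z_j=\sum_{l\le j}(\mu_{c_l}-D_{c_l})$. Delete $c_j$ if

$$Z_l>Z_{j-1}\ \text{ for all } l=j,\dots,h,\qquad\text{and}\qquad Z_h>Z_{j-1}+y. \tag{9}$$

*Load.* For a level $\zeta\in[0,Z_h-y)$, let $j-1$ be the last index with $Z_{j-1}\le\zeta$. Then $j\le h$, condition (9) holds, and $\zeta\in[Z_{j-1},Z_j)$. This interval has length at most $\mu_{c_j}$. The deleted means therefore sum to at least $Z_h-y$. The remaining means sum to at most $\sum_jD_{c_j}+y\le k+1+y$.

*Retention.* Order the first visits of the whole fleet chronologically. The customer, time and trip of each first visit are determined by the policy's randomization and the demands revealed before it.

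Condition on the history just before some demand $D_i$ is revealed. From then on, accumulate $\mu_l-D_l$ over the first visits belonging to the same trip as $i$, starting with $i$. Let all other first visits contribute zero. By independence, this sum is a martingale with increments at least $-1$.

Stop it the first time that it is nonpositive after the step for $i$ (that step included), or at the final first visit. Its stopped value is at least $-1$, and it exceeds $y$ if $i$ is deleted. The conditional deletion probability $\delta$ thus satisfies $0\ge y\delta-(1-\delta)$. Hence $\delta\le1/(1+y)$.

Finally, delete customers first visited after their deadlines, and discard empty trips. The event that $i$ is first visited by $b_i$ has probability at least $P_i$ and is determined before $D_i$ is revealed. So $i$ remains with probability at least $P_i\,y/(1+y)$. By the triangle inequality, the remaining visits form a template. ∎

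### A.2 Proof of Lemma 2

Fix a vehicle. Let $W_j$ be the positive part of its lateness, relative to $e_j$, after dealing with the first $j$ trips. Set $W_0=0$. For a trip $j$ in band $\ell$, put $d_j=2^{\ell+1}r$. Its planned duration is at least $d_j$, and each unplanned return costs at most $2d_j$. Hence

$$W_j\le(W_{j-1}+\xi_j)^+,\qquad \xi_j=\begin{cases}-d_j&\text{if trip } j\text{ is cancelled},\\ 2d_jN_j&\text{otherwise}.\end{cases}$$

Set $N_j=0$ for cancelled trips. The $N_j$ are independent, since each trip starts with a full load.

If the vehicle is not ready by $s_j$, then $W_{j-1}>0$. Some sum $\xi_u+\dots+\xi_{j-1}$ is then positive, and so is its restriction to some band. That restriction consists of the last $t$ trips of the band before $j$, for some $t$. At least $\lfloor t/g\rfloor$ of them are cancelled. If they contain $h$ unplanned returns, then $2h>\lfloor t/g\rfloor$, so $h\ge1$ and $t<2hg$.

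Consequently, for some band and some $h\ge1$, the last $2hg$ trips of that band before $j$ (or all of them, if there are fewer) contain at least $h$ returns. A union bound over the ways of distributing $h$ returns among these trips bounds this probability by

$$\binom{2hg+h-1}{h}\varphi^h\le\big(e(2g+1)\varphi\big)^h\le(7g\varphi)^h.$$

If $7g\varphi\le1/2$, summing over $h$ and the $L$ bands gives at most $14gL\varphi$. Otherwise the claimed bound is trivial.

If the vehicle is ready and $N_j=0$, it completes each remaining customer no later than the template time. ∎

### A.3 Proof of Lemma 3 and the lower bound in Theorem 1

Let $0<z\le1$ and $\varphi=e^{-kI(z)}=(ze^{1-z})^k$. Suppose $S$ is a sum of independent $[0,1]$ variables with $\mathrm ES\le zk$. Convexity gives $\mathrm Ez^{-S}\le e^{k(1-z)}$, so

$$\Pr(S\ge x)\le\varphi z^{x-k}. \tag{10}$$

Each unplanned return follows the unloading of a full vehicle. Thus, if $S$ is the demand of a trip, $N\ge h$ implies $S\ge hk$. Since $z^k\le\varphi$,

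$$\Pr(N\ge h)\le\varphi^h. \tag{11}$$

Inequality (11) also holds for a trip with a single customer, because then $N=0$. Call a set of customers *safe* if it is a singleton or its mean demand is at most $zk$.

Any trip of load $B\ge k$ can be divided into at most $3B/(zk)$ safe sets. To see this, start from singletons and merge two sets whenever their combined mean is at most $zk$. At termination, at most one set has mean at most $zk/2$. There are therefore at most $1+2B/(zk)\le 3B/(zk)$ sets.

Now take $z=\lambda e^{-u}$ with $u=8/\sqrt k$. For $a,b\in(0,1]$,

$$I(ab)-I(a)-I(b)=(1-a)(1-b)\ge0.$$

Also, $kI(e^{-u})\ge ku^2/(2+u)\ge6.4$. Hence $\varphi\le1/(600kL)$.

Apply Lemma 2 with $g=\lceil2\sqrt k\rceil\le3\sqrt k$ and a uniformly random residue. Thin each uncancelled trip as follows.

* If $k\ge2$, keep each customer independently with probability $zk/B$.
* If $k=1$, keep one uniformly random set from the division into safe sets.

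In both cases (11) holds. Condition on the residue and on a given customer $i$ being kept. The earlier trips are unaffected by keeping $i$, so the vehicle starts late with probability at most $14gL\varphi\le0.07/\sqrt k$.

If $k\ge2$, an unplanned return on the trip of $i$ requires the other customers to demand at least $k-1$. By (10), this has probability at most $\varphi/z\le e\varphi^{1-1/k}\le e\sqrt\varphi$. If $k=1$, the probability of a return is at most $\varphi$. In either case it is less than $0.12/\sqrt k$.

For $k\ge2$, customer $i$ is therefore on time with probability at least

$$\frac{zk}{B}\Big(1-\frac1{2\sqrt k}\Big)\Big(1-\frac1{5\sqrt k}\Big)\ge\frac kB\,\lambda e^{-9/\sqrt k}.$$

For $k=1$ there is an additional factor $1/3>e^{-2}$. This proves Lemma 3.

Combine this with Lemma 1, where $B=y(y+1)$ and $k=y^2-1$. Then

$$\frac y{1+y}\cdot\frac kB=\frac{y-1}{y+1}=e^{-2\operatorname{arsinh}(1/\sqrt k)}\ge e^{-2/\sqrt k}.$$

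This gives the guarantee for each customer. Summing over customers and choosing the best realization of the plan gives the lower bound in (4). ∎

### A.4 Proof of Lemma 4

(i) Let $Y_w$ be the length of the longest prefix of the $n_w$ customers whose demand is at most $Q$. The window is too short for a round trip to the depot, so only customers in this prefix can be on time.

Extend the demands to an infinite independent sequence, and let $J$ be the position of the $k$th large one. Any $k+2$ customers that include $k$ large demands exceed the capacity. Hence $Y_w\le\max\{J-1,k+1\}\le J+1$, and $\mathrm EJ=k/p$.

(ii) If $n_w\ge k+2$, then $k$ large demands cause an overflow. The total variation distance between $\mathrm{Binomial}(n_w,p)$ and $\mathrm{Poisson}(n_wp)$ is at most $p$ (Barbour and Hall 1984), which gives the bound. If $n_w\le k+1$, Markov's inequality gives $\psi(pn_w/k)\le pn_w/k\le2p$, so the bound is trivial. After an overflow, the last customer is completed no earlier than $\tau_w+2\rho_w$.

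(iii) If wave $w+1$ is in the same epoch, it lies at distance $2\rho_w$ from wave $w$. It is therefore reached no earlier than $\tau_{w+1}+2\rho_w$, which is after its deadline. The same delay passes through all remaining waves of the epoch, and (8) completes the proof. ∎

### A.5 Proof of the upper bound in Theorem 1

Put $x=\lambda e^{1/\sqrt k}$. If $x\ge1$, the bound follows from $G\le1$. Otherwise let $\theta=1-x$, and use the wave instance with one vehicle and $M=\lfloor1/\theta\rfloor\ge1/(2\theta)$.

*Step 1: the dispatcher.* Visit each wave $w$ at time $\tau_w$, serve until the stock or the wave is exhausted, and return. Postpone all unfinished customers to the end. Every customer before the $k$th large demand is served, since $(k-1)R+R\le Q$. As $R\to\infty$, this yields at least $k/p-1-o(1)$ expected on-time deliveries per wave.

*Step 2: a fixed plan.* Put $v_w=\min\{1,pn_w/k\}$. Call an epoch *complete* if all its waves have $n_w\ge1$. For $w$ in a complete epoch, define

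$$U_w=\prod_u(1-\psi(v_u)),$$

where the product is over earlier waves in complete epochs. By Lemma 4 and the independence of the waves, the plan's value is at most

$$\frac kp\Big[\sum_{w\text{ in incomplete epochs}}v_w+\sum_{w\text{ in complete epochs}}v_wU_w+O(p)\Big]. \tag{12}$$

The constant in $O(p)$ may depend on $k,H,M$, but not on $R$ or the plan. An incomplete epoch contributes at most $M-1\le xM$ to the bracket.

To treat the complete epochs, write

$$\psi(v)=\int_0^vf(t)\,dt,\qquad f(t)=\frac{k^kt^{k-1}e^{-kt}}{(k-1)!}.$$

The function $f(t)e^t$ is nondecreasing on $[0,1]$, and $\psi(v)/v=\int_0^1f(vt)\,dt$. Hence $\psi(v)/v\ge\psi(x)/(ex)$ for $x\le v\le1$. For such $v$,

$$v-x\le\theta v\le\kappa\,\psi(v),\qquad\text{where }\ \kappa=e\theta x/\psi(x).$$

Consider the waves in complete epochs for which $v_wU_w>x$. Each has $v_w>x$ and $U_w>x$, and

$$v_wU_w-x\le(v_w-x)U_w\le\kappa\,\psi(v_w)U_w.$$

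Here $\psi(v_w)U_w$ is the decrease in the product $U$ caused by wave $w$. The product starts at 1 and still exceeds $x$ at the last wave under consideration. So all these waves but the last have total excess at most $\kappa\theta$. The last has excess at most $\theta$.

The bracket in (12) is thus at most $xHM+(\kappa+1)\theta+O(p)$. Letting $R\to\infty$ and then $p\to0$ gives

$$G\le x+\frac{2\kappa\theta^2}H+\frac{2\theta^2}H. \tag{13}$$

*Step 3: the error terms.* It remains to show that both error terms are $O(x/\sqrt k)$. Put $A=\theta\sqrt k$. By (6),

$$L/H\le\log_2(3/\theta)=\log_2(3\sqrt k/A). \tag{14}$$

The bound $k!\le e\,k^{k+1/2}e^{-k}$ gives $tf(t)\ge(\sqrt k/e)\,e^{-kI(t)}$. For $0\le s\le1/\sqrt k$, the derivative of $-kI(\lambda e^s)$ in $s$ is $k(1-\lambda e^s)\ge k\theta$. Substituting $t=\lambda e^s$ therefore yields

$$\psi(x)\ge\frac{\sqrt k}{e\,kL}\int_0^{1/\sqrt k}e^{k\theta s}\,ds=\frac{e^A-1}{e\,kLA}.$$

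It follows that

$$\frac{\kappa\theta^2}H\le\frac{e^2x}{\sqrt k}\cdot\frac LH\cdot\frac{A^4}{e^A-1}. \tag{15}$$

Next, $\ln k\le2k(1-\lambda)^2$. For $\lambda\ge1/2$, this follows from $\ln k\le kI(\lambda)\le k(1-\lambda)^2/\lambda$. For $\lambda<1/2$, it follows from $\ln k\le k/2$. Since $1-\lambda\le\theta+1/\sqrt k$, this gives $\ln k\le2(A+1)^2$. By (14),

$$L/H\le\big(\ln(3/A)+(A+1)^2\big)/\ln2.$$

The product of this bound with $A^4/(e^A-1)$ is bounded over all $A>0$. So (15) is $O(x/\sqrt k)$.

For the last term of (13), there are three cases.

* If $\theta\ge1/2$, then $\kappa\ge e\theta>1$, because $\psi(x)\le x$. The term is then dominated by the preceding one.
* If $\theta<1/2$ and $L\le k$, then $\theta^2\le2I(\lambda)\le4(\ln k)/k=O(1/\sqrt k)$.
* If $\theta<1/2$ and $L>k$, then (14) gives $\theta^2/H\le\theta^2\log_2(3/\theta)/k=O(1/k)$.

In the last two cases $x>1/2$. Thus in every case $G\le x(1+O(1/\sqrt k))\le\lambda e^{C/\sqrt k}$. ∎

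### A.6 Proof of Theorem 2

**(a)** Set $z=e^{-1}(\varepsilon/(29L))^{1/k}$, so that $\varphi=(ze^{1-z})^k\le\varepsilon/(29L)$. The following observation is used here and in A.7.

*Doubling.* Suppose one safe subset, possibly empty, is selected from each trip of a one-vehicle template. Use two vehicles, applying Lemma 2 with $g=2$ and the two residues. Each selected subset is served by exactly one of them. By (11), each selected customer is late with probability at most $28L\varphi+\varphi\le\varepsilon$.

Now draw $s=\lceil\max\{32/z,\,32\ln(2n)\}\rceil$ independent templates from Lemma 1. Their load is at most $4k$, and each contains a given customer with probability at least $1/4$. By the Chernoff bound, that customer occurs fewer than $s/8$ times with probability at most $e^{-s/32}\le1/(2n)$. Fix an outcome in which every customer occurs at least $s/8$ times.

Spread each $\mu_i$ equally among the trips containing $i$. Every trip receives at most $32k/s\le zk$. Cancel cycles in the bipartite support of this assignment, preserving all customer and trip totals, until the support is a forest. Root each component at a trip.

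Assign a customer that has no child to its parent trip, which already carries its whole mean. Assign every other customer to one of its child trips. Each trip now has a set of mean at most $zk$ and at most one further customer, so it has at most two safe sets.

Serve these two sets on separate copies of the template vehicle, and double each copy. The resulting plan has $4sm$ vehicles and satisfies (5).

**(b)** Use the wave instance with $M=1$, so $H=\lceil L/\log_23\rceil$. Choose integers $m\ge2/\varepsilon$ and $R$, and put $p=mk/(2R)$. Take $R$ large enough that $2pH\le\varepsilon$ and $2p<1/18$.

A dispatcher sends all $m$ vehicles to each wave and pools their loads, postponing any unfinished work. The whole wave is on time if it has fewer than $mk$ large demands. By Chebyshev's inequality, this fails with probability at most $2/(mk)\le\varepsilon$. Hence $m_R(\varepsilon)\le m$.

In a fixed plan meeting the service level, no customer follows one from a later wave. Consider one nonempty list, with overflow probabilities $q_w$, and put $u_w=pn_w/k$. By Lemma 4, its last customer is on time only if no wave overflows. So $\prod_w(1-q_w)\ge1-\varepsilon$, which implies $q_w\le1/2$ and $\sum_wq_w\le2\varepsilon$.

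Lemma 4(ii) now gives $\psi(u_w)<5/9$ and $\sum_w\psi(u_w)\le3\varepsilon$. Chebyshev's inequality gives $\psi(4)\ge5/9$, so $u_w<4$. Therefore

$$\psi(u_w)\ge e^{-ku_w}(ku_w)^k/k!\ge(u_w/e^4)^k.$$

By convexity,

$$\frac1H\sum_wu_w\le e^4(3\varepsilon/H)^{1/k}.$$

Summed over all lists, the left side equals $m/2$. Hence

$$m_F(\varepsilon)\ge\frac m{2e^4}\Big(\frac H{3\varepsilon}\Big)^{1/k}\ge\frac m{10e^4}\Big(\frac L\varepsilon\Big)^{1/k}.$$

**(c)** Let $J=2\lceil h/\varepsilon\rceil$ and $T=J^h$. Starting from $[T,2T]$, divide intervals recursively into $J$ equal children, and consider the first $h$ levels.

For each interval $[s,e]$ in these levels, create a customer with window $[s+\ell,e-\ell]$, where $\ell=(e-s)/J$. Place it at the end of its own spoke of length $\ell$ from a common hub. The depot is at distance $T$ from the hub. Demands equal 1 and $Q=k(n+1)$. This is a $(k,1)$-instance with $n\le J^h\le(4h/\varepsilon)^h$.

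A visit at time $t$ *occupies* the interval $(t-\ell,t+\ell)$. Two visits by the same vehicle must occupy disjoint intervals.

If a fixed plan gives every customer a positive on-time probability, then following its lists directly and as early as possible meets all windows. Each occupied interval contains the interior of a child interval. Descending from the root gives $h$ nested occupied intervals, so at least $h$ vehicles are needed.

A dispatcher lets each customer choose uniformly one of the $J/2$ disjoint consecutive pairs of its child intervals. It postpones every customer whose interval lies in a pair chosen by an ancestor. This happens with probability at most $2h/J\le\varepsilon$. The pairs of the other customers have disjoint interiors, so one vehicle can visit those customers at the midpoints of their pairs. ∎

### A.7 Proof of Theorem 3

Use templates of load $B=4k$.

*One trip.* Alemán Espinosa and Swamy (2024, Theorem 2.1) consider maximum-prize routing problems with given endpoints whose feasible paths remain feasible when intermediate vertices are deleted. They show that a $\sigma$-approximation gives a $(\sigma+2)(1+\eta)$-approximation under one additional knapsack constraint, with polynomially many calls for fixed $\eta>0$.

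Orienteering with time windows has this deletion property. Hence there is a deterministic polynomial-time oracle with ratio $\sigma'=O(\sigma)$ for the following task: among given customers, find a trip within $[s,e]$ of load at most $B$ that visits as many as possible.

*One vehicle.* Maintain a stack of trips with disjoint customer sets, nondecreasing end times $e_j$, and positive weights $w_j$. Put $\pi(s)=\sum_{j:e_j>s}w_j$. Let $e_{\rm top}$ be the last end time, initially 0, and let $\bar e=\max_i(b_i+r_i)$.

A *test at $e\ge e_{\rm top}$* calls the oracle on the unused customers and the interval $[s,e]$, for each $s$ equal to 0 or to a stacked end time. It succeeds if some returned set $S$ has $|S|>2\pi(s)$. Repeat the following step.

1. If the test at $\bar e$ fails, stop.
2. Otherwise, find a successful integer $e\le\bar e$ such that either $e=e_{\rm top}$ or the test at $e-1$ fails. Bisection does this without any monotonicity assumption.
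3. Push the trip found, with interval $[s,e]$ and weight $|S|-\pi(s)$.

There are at most $n$ pushes. If the final total weight is $W$, at most $2W$ customers have been used.

Now unwind the stack. Select the top trip, discard the trips below it that end after its start, and repeat. The size of each selected trip equals its own weight plus the weights it discards. The resulting template therefore has exactly $W$ customers.

Consider an optimal one-vehicle template, scheduled as early as possible so that its times are integers at most $\bar e$. Let $[s^*,e^*]$ be one of its trips, and let $U^*$ be the customers of that trip that the algorithm never uses.

At the moment when the stack consists of exactly those pushed trips with $e_j\le e^*$, a test fails at some $e\ge e^*$. That test includes the largest candidate start $s\le s^*$, for which the trip through $U^*$ is feasible. Hence

$$|U^*|\le2\sigma'\pi(s)=2\sigma'\sum_{j:\,s^*<e_j\le e^*}w_j.$$

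The intervals $(s^*,e^*]$ are disjoint. The optimum is therefore at most $\beta W$, where $\beta=2+2\sigma'$.

*Part (a).* Run the one-vehicle algorithm $m$ times, each time on the uncovered customers. Let $V$ be the largest number of customers in an $m$-vehicle template, and let $V'$ be the number finally covered. Each round covers at least $(V-V')/(m\beta)$, so $V'\ge V/(\beta+1)$.

Lemma 1 gives $V\ge\mathrm{OPT}_R(m)/2$. Applying Lemma 3, with $\lambda=\Theta(L^{-1/k})$, proves the claim.

*Part (b).* Let $m=m_R(\varepsilon)$. By Lemma 1, every customer set $U$ contains at least $|U|/(4m)$ customers that fit in a one-vehicle template. Repeating the algorithm thus covers everyone in $O(\beta m\ln(2n))$ rounds.

With $z$ as in A.6(a), divide each trip into at most $12/z$ safe sets. Give these to separate copies of its vehicle, and apply doubling. This meets all service levels with the stated fleet. Empty copies need not be created.

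In both parts, $z$ may be rounded down to a rational number within a factor of two. This only decreases $\varphi$ and changes the guarantees by constant factors. ∎

## References

Alemán Espinosa, D., & Swamy, C. (2024). Approximation algorithms for correlated knapsack orienteering. *APPROX 2024*; full version arXiv:2408.16566.

Bansal, N., & Nagarajan, V. (2015). On the adaptivity gap of stochastic orienteering. *Mathematical Programming*, 154, 145-172.

Barbour, A. D., & Hall, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 473-480.

Bar-Noy, A., Bar-Yehuda, R., Freund, A., Naor, J., & Schieber, B. (2001). A unified approach to approximating resource allocation and scheduling. *Journal of the ACM*, 48, 1069-1090.

Berman, P., & DasGupta, B. (2000). Multi-phase algorithms for throughput maximization for real-time scheduling. *Journal of Combinatorial Optimization*, 4, 307-323.

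Bertazzi, L., & Secomandi, N. (2020). Worst-case benefit of restocking for the vehicle routing problem with stochastic demands. *Operations Research*, 68, 671-675.

Bertsimas, D. J. (1992). A vehicle routing problem with stochastic demand. *Operations Research*, 40, 574-585.

Chang, M. (2005). A vehicle routing problem with time windows and stochastic demands. *Journal of the Chinese Institute of Engineers*, 28, 783-794.

Chuzhoy, J., Guha, S., Khanna, S., & Naor, J. (2004). Machine minimization for scheduling jobs with interval constraints. *FOCS 2004*, 81-90.

Dean, B. C., Goemans, M. X., & Vondrák, J. (2008). Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research*, 33, 945-964.

Goodson, J. C., Ohlmann, J. W., & Thomas, B. W. (2013). Rollout policies for dynamic solutions to the multivehicle routing problem with stochastic demand and duration limits. *Operations Research*, 61, 138-154.

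Gupta, A., Krishnaswamy, R., Nagarajan, V., & Ravi, R. (2015). Running errands in time: Approximation algorithms for stochastic orienteering. *Mathematics of Operations Research*, 40, 56-79.

Gupta, A., Nagarajan, V., & Ravi, R. (2012). Approximation algorithms for VRP with stochastic demands. *Operations Research*, 60, 123-127.

Gupta, A., Nagarajan, V., & Singla, S. (2017). Adaptivity gaps for stochastic probing: Submodular and XOS functions. *SODA 2017*, 1688-1702.

Kleinberg, J., Rabani, Y., & Tardos, É. (2000). Allocating bandwidth for bursty connections. *SIAM Journal on Computing*, 30, 191-217.

Lei, H., Laporte, G., & Guo, B. (2011). The capacitated vehicle routing problem with stochastic demands and time windows. *Computers & Operations Research*, 38, 1775-1783.

Lenstra, J. K., Shmoys, D. B., & Tardos, É. (1990). Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46, 259-271.

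Lindley, D. V. (1952). The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48, 277-289.

Secomandi, N., & Margot, F. (2009). Reoptimization approaches for the vehicle-routing problem with stochastic demands. *Operations Research*, 57, 214-230.

Yang, W.-H., Mathur, K., & Ballou, R. H. (2000). Stochastic vehicle routing problem with restocking. *Transportation Science*, 34, 99-112.

Zhang, J., Lam, W. H. K., & Chen, B. Y. (2016). On-time delivery probabilistic models for the vehicle routing problem with stochastic demands and time windows. *European Journal of Operational Research*, 249, 144-154.

Zhao, J., & Xiao, M. (2026a). Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802.

Zhao, J., & Xiao, M. (2026b). Directed $k$-tour, $k$-stroll, and orienteering: Constant-factor approximations and the effect of time windows. arXiv:2612.20885.
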